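\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\allowdisplaybreaks

\begin{document}

\title{Semi-Decentralized Federated Learning with Arbitrary Aggregation Schedules: Exact Rates and a Sharp Gradient Diversity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-decentralized federated learning uses device-to-device (D2D) consensus inside clusters so that the server can aggregate less often. Lin et al.\ proved that their method, {\tt TT-HF}, converges at rate $\mathcal O(1/t)$ on a $\mu$-strongly convex loss. Their theorem needs bounded intervals $\tau_k$ between global aggregations and restricts the slope $\zeta$ of the gradient diversity $\delta+\zeta\|\w-\w^*\|$. In this paper, we remove both conditions and find the best possible rate. In dimension $M$ and on any schedule, a variant of {\tt TT-HF} has error $\mathcal O(1/Y_k)$, where $Y_k=Y_{k-1}(1+\tau_k/Y_{k-1})^{2/(M+2)}$. For $\delta>0$ we prove a matching lower bound on every schedule, valid for adaptive local computation and unlimited messages. For $\delta=0$, a balanced network and condition number above two, we find a sharp threshold at $\zeta=\mu$. Below it, every schedule allows the rate $1/t$. Above it, the lower bound $1/Y_k$ holds whenever the intervals are nondecreasing. In both hard regimes, the rate $\mathcal O(1/t)$ is achievable at all times exactly when $\tau_k=\mathcal O(t_{k-1})$. At a known horizon $T$, the centralized error is achievable with $\ln\ln T/\ln(1+2/M)+\mathcal O(1)$ global aggregations, and no fewer.
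\end{abstract}

\begin{IEEEkeywords}
Device-to-device (D2D) communications, semi-decentralized federated learning, aperiodic aggregation, gradient diversity, minimax rates.
\end{IEEEkeywords}

\section{Introduction}
\noindent Much of the data used in machine learning (ML) is collected by phones, vehicles and sensors, and is too large or too sensitive to move to a datacenter. Federated learning keeps it on the devices, which compute updates locally and send them to a server~\cite{mcmahan}. In a wireless network these uplink transmissions are costly, so it matters how often they must take place.

\subsection{Aperiodic Aggregation at the Wireless Edge}
Lin, Hosseinalipour, Azam, Brinton and Michelusi~\cite{lin} proposed \emph{two timescale hybrid federated learning} ({\tt TT-HF}). Devices run stochastic gradient descent (SGD) and average their models within clusters over D2D links. At times $t_1<t_2<\cdots$, the server combines the models of one device per cluster. Their main result~\cite[Theorem~2]{lin} is
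\begin{equation}\label{eq:lin}
\E\big[F(\hat\w^{(t)})-F(\w^*)\big]\le\frac{\nu}{t+\alpha}.
\end{equation}
It requires the intervals $\tau_k=t_k-t_{k-1}$ to be at most some $\tau$, and $\nu$ grows with $\tau$. A fixed $\nu$ therefore costs $\Omega(T)$ global aggregations over $T$ time slots. It also requires the gradient diversity parameter $\zeta$ to lie below a limit set by $\tau$ and the step size.

We ask what replaces~\eqref{eq:lin} when neither the schedule nor the gradient diversity is restricted. The answer is that $t_k+\alpha$ must be replaced by an \emph{effective time} $Y_k$, computed from the schedule by a scalar recursion. To attain this rate we keep the architecture of {\tt TT-HF} and change the local computation. Devices take SGD steps from many candidate models, and the server chains these steps together afterwards.

\subsection{Related Work}
Local SGD with gossip has been analyzed in general form in~\cite{koloskova}, and its semi-decentralized versions in~\cite{guo,chen,rodio}. Recent work refines the dependence of local SGD on heterogeneity~\cite{patel}. These results concern particular update rules. On heterogeneous data, local SGD with a constant step size and $K$ periodic aggregations has an error term of order $1/K^2$~\cite{woodworth}. On identically distributed data, a number of aggregations independent of $T$ suffices for the rate $1/T$~\cite{spiridonoff}.

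For heterogeneous data, the best general guarantee we know is that of accelerated mini-batch SGD~\cite{ghadimi,woodworth}. It reaches the centralized error with $\mathcal O(\sqrt\kappa\log T)$ aggregations, where $\kappa$ is the condition number. A high-probability result with logarithmically many rounds appears in~\cite{zhu}. The lower bounds of~\cite{arjevani,woodworth} match this count, but they restrict the form of the algorithm and let the dimension grow with the number of rounds. We show that the count can be beaten precisely when $M=o(\log T)$.

The closest work in technique is that of Duchi, Ruan and Yun~\cite{duchi} on \emph{batched} stochastic optimization. There, each round has the same number of queries, all fixed before any answer is seen. They come near the sequential rate in $\mathcal O(M\log\log T)$ rounds. Exponents of the form $1-(M/(M+2))^K$, successively finer grids, and lower bounds from nested perturbations all go back to their paper. Their lower bound does not apply to our setting, where each cluster adapts to its own answers. Indeed, Proposition~\ref{prop:easy} gives a regime in which this adaptivity removes the obstruction. We identify the gradient diversity at which the obstruction returns. We also treat arbitrary schedules, assume only bounded variance, and lose no factor that grows with $T$ or $K$.

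We borrow several other ideas. Finite-time consensus is from~\cite{sundaram}, and speculative gradient steps were used for step size tuning in~\cite{qin}. One of our hard instances alternates information between two parties, as in~\cite{arjevani} and in pointer chasing~\cite{nisan}. The other uses additive secret sharing. The last phase of Theorem~\ref{thm:count} is standard accelerated SGD~\cite{ghadimi,kulunchakov}.

\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item We introduce {\tt TT-HF} \emph{with replay} ({\tt TT-HFR}). It uses one stochastic gradient per device per slot, D2D consensus, and one uploading device per cluster (Sec.~\ref{sec:model}).
\item We prove the rate $\nu/Y_k$ for every schedule and all $\delta,\zeta$ (Theorem~\ref{thm:upper}). We prove a matching lower bound (Theorem~\ref{thm:lower}) and locate the threshold $\zeta=\mu$ (Sec.~\ref{sec:analysis}).
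\item We characterize the schedules on which~\eqref{eq:lin} is achievable, and find the optimal error with $K$ aggregations. At a known horizon, we obtain~\eqref{eq:lin} with the centralized constant and doubly logarithmically many aggregations, which is optimal (Sec.~\ref{sec:control}).
\end{itemize}
Sec.~\ref{sec:conclusion} lists the limitations of these results.

\section{System Model and Learning Methodology}\label{sec:model}
\noindent We describe the network (Sec.~\ref{ssec:net}) and the learning task (Sec.~\ref{ssec:task}), both following~\cite{lin}. We then present {\tt TT-HFR} (Sec.~\ref{ssec:alg}).

\subsection{Edge Network System Model}\label{ssec:net}
There are $I$ devices in $N\ge2$ disjoint clusters $\mathcal S_1,\dots,\mathcal S_N$ of sizes $s_1,\dots,s_N$. A D2D round in cluster $c$ multiplies the stacked device vectors by a matrix $\mathbf V_c$.

\begin{assumption}\label{as:cons}
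The matrix $\mathbf V_c$ is symmetric, its off-diagonal entries vanish outside the D2D links, $\mathbf V_c\mathbf 1=\mathbf 1$, and $\mathbf V_c-\mathbf 1\mathbf 1^\top/s_c$ has spectral radius less than one.
\end{assumption}

A \emph{schedule} is a sequence of integers $0=t_0<t_1<\cdots$, fixed in advance. Interval $k$ consists of the slots $t_{k-1}+1,\dots,t_k$. It has length $\tau_k$ and ends with a global aggregation. As in~\cite{lin}, D2D rounds run on a second timescale and use no slots.

\subsection{Machine Learning Task Model}\label{ssec:task}
Device $i$ has a loss $F_i:\mathbb R^M\to\mathbb R$. The cluster losses are $\hat F_c=s_c^{-1}\sum_{i\in\mathcal S_c}F_i$. The global loss is $F=I^{-1}\sum_iF_i$, with minimizer $\w^*$. Training starts at $\mathbf 0$, and a bound $D\ge\|\w^*\|$ with $D>0$ is known.

\begin{assumption}\label{as:loss}
$F$ is $\mu$-strongly convex and each $\nabla F_i$ is $\beta$-Lipschitz, with $\kappa=\beta/\mu>1$. The $F_i$ need not be convex.
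\end{assumption}

\begin{assumption}\label{as:noise}
In each slot, device $i$ queries one point $\w$ and receives $\nabla F_i(\w)+\mathbf n_i$. Given the past, the $\mathbf n_i$ are independent, have mean zero, and satisfy $\E\|\mathbf n_i\|^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}

Independence across devices holds when they draw their own mini-batches. We use it only to gain the factor $1/I$ in the variance.

\begin{definition}[Gradient diversity~\cite{lin}]\label{def:div}
The losses have gradient diversity $(\delta,\zeta)$ if $\|\nabla\hat F_c(\w)-\nabla F(\w)\|\le\delta+\zeta\|\w-\w^*\|$ for all $c$ and $\w$.
\end{definition}

Let $\mathcal P$ be the class of instances with $\|\w^*\|\le D$ that satisfy Assumptions~\ref{as:loss} and~\ref{as:noise} and have gradient diversity $(\delta,\zeta)$.

\begin{definition}[Minimax error]\label{def:risk}
An algorithm is \emph{admissible} for a schedule if each query in interval $k$ depends only on a shared random seed, the answers received anywhere up to time $t_{k-1}$, and the earlier answers in the same cluster. The global model $\hat\w^{(t_k)}$ may depend on the seed and all answers up to time $t_k$. We write
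\[
\mathcal R_k=\inf_{\rm admissible}\ \sup_{\mathcal P}\ \E\big[F(\hat\w^{(t_k)})-F(\w^*)\big].
\]
\end{definition}

This covers {\tt TT-HF} and any method with more D2D rounds, more uploading devices or longer messages. Throughout,
\begin{equation}\label{eq:const}
Z=D^2+\frac{\sigma^2}{I\mu^2},\qquad \alpha=\frac{Z}{D^2}\ge1,\qquad \theta=\frac{M}{M+2},\qquad A=(41\kappa)^2,\qquad q=1-\frac1{2\kappa}.
\end{equation}

\subsection{{\tt TT-HFR}: Two Timescale Hybrid Federated Learning with Replay}\label{ssec:alg}
\subsubsection{Overview and rationale}
Between aggregations, the devices do not know where centralized SGD would go. They therefore prepare one SGD step from every point of a grid covering the possibilities. The server later replays SGD by rounding each iterate to the grid and looking up the next one. The grid becomes coarser away from the current model. This lets us control unlikely excursions with second moments alone.

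The clusters average their tables exactly, using the following known fact.

\begin{lemma}[cf.~\cite{sundaram}]\label{lem:cons}
After $s_c-1$ D2D rounds, each device in cluster $c$ can compute the cluster average of the initial vectors.
\end{lemma}
\begin{proof}
Let $P(x)=\prod_\lambda(x-\lambda)/(1-\lambda)$, over the distinct eigenvalues $\lambda\ne1$ of $\mathbf V_c$. By Assumption~\ref{as:cons}, $P(\mathbf V_c)=\mathbf 1\mathbf 1^\top/s_c$ and $\deg P\le s_c-1$. Each device combines its own successive iterates using the coefficients of $P$.
\end{proof}

\subsubsection{The replay procedure}
The procedure $\mathsf{Replay}(\hat\w,r,r')$ takes a model with $\|\hat\w\|\le D$ and deterministic radii $0<r'\le r\le D$. Let $r_j=rq^j$, let $J\ge0$ be least with $r_J\le r'$, and let $\bar v=\lceil\log_2(2D/r)\rceil$. For each \emph{layer} $0\le j<J$ and \emph{scale} $0\le v\le\bar v$, put
\[
h_{j,v}=\frac{2^vr_j}{20\kappa},\qquad b_{j,v}=\Big\lceil\frac{\sigma^2}{I\beta^2h_{j,v}^2}\Big\rceil .
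\]
Fix a maximal $h_{j,v}$-separated subset of the ball of radius $2^vr$ about the origin, and let $\mathcal G_{j,v}$ be its translate by $\hat\w$.

\textbf{Local SGD steps}: The layers are processed in increasing order. For each $v$ and $\y\in\mathcal G_{j,v}$, device $i$ averages $b_{j,v}$ fresh stochastic gradients at $\y$ into a vector $\mathbf g_i$. It stores $\y-\mathbf g_i/\beta$ as the entry $(j,v,\y)$ of its table.

\textbf{Local aggregation}: Each cluster averages its tables by Lemma~\ref{lem:cons}, and one device uploads the result.

\textbf{Global aggregation}: The server averages the cluster tables with weights $s_c/I$ and sets $\x_0=\hat\w$. Given $\x_j$, it finds the least $v_j\ge0$ with $\|\x_j-\hat\w\|\le2^{v_j}r$ and a nearest point $\y_j\in\mathcal G_{j,v_j}$. It lets $\x_{j+1}$ be the projection of the entry $(j,v_j,\y_j)$ onto $\{\|\w\|\le D\}$. The output $\x_J$ is broadcast. Note that $v_j\le\bar v$, since $\|\x_j-\hat\w\|\le2D$.

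\subsubsection{{\tt TT-HFR} on a given schedule}
Define the \emph{effective time} by
\begin{equation}\label{eq:clock}
Y_0=\alpha,\qquad Y_k=Y_{k-1}\Big(1+\frac{\tau_k}{Y_{k-1}}\Big)^{2/(M+2)}=Y_{k-1}^{\theta}(Y_{k-1}+\tau_k)^{1-\theta}.
\end{equation}
We merge the intervals into blocks. Let $k_0=0$, and let $k_l$ be the first $k$ with $t_k-t_{k_{l-1}}\ge Y_{k_{l-1}}$. Block $l$ has length $\Delta_l=t_{k_l}-t_{k_{l-1}}$. Set
\begin{equation}\label{eq:radii}
\rho_0=D,\qquad \rho_l^2=\min\big\{\rho_{l-1}^2,\ A\rho_{l-1}^{2\theta}(Z/\Delta_l)^{1-\theta}\big\}.
\end{equation}
In block $l$, {\tt TT-HFR} runs $\mathsf{Replay}$ from the current global model with radii $(\rho_{l-1},\rho_l)$. The global model changes only at the ends of blocks.

\section{Convergence Analysis of {\tt TT-HFR}}\label{sec:analysis}
\noindent We bound the cost of one replay (Sec.~\ref{ssec:cost}) and its progress (Sec.~\ref{ssec:one}). The main results follow in Sec.~\ref{ssec:rate} and Sec.~\ref{ssec:lower}.

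\subsection{Bounding the Cost of a Replay}\label{ssec:cost}
\begin{proposition}\label{prop:cost}
Layer $j$ of $\mathsf{Replay}(\hat\w,r,r')$ has at most $(\bar v+1)(41\kappa r/r_j)^M$ entries and uses at most $\frac{1600}{3}(41\kappa r/r_j)^MZ/r_j^2$ slots. The whole procedure uses at most $(41\kappa)^{M+2}Zr^M/(r')^{M+2}$ slots.
\end{proposition}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

\subsection{Convergence Behavior over One Aggregation}\label{ssec:one}
\begin{theorem}\label{thm:one}
Suppose $\|\hat\w\|\le D$ and $\E\|\hat\w-\w^*\|^2\le r^2\le D^2$. For $\tau\ge1$, let
\[
(r')^2=\min\big\{r^2,\ Ar^{2\theta}(Z/\tau)^{1-\theta}\big\}.
\]
Then $\mathsf{Replay}(\hat\w,r,r')$ uses at most $\tau$ slots, and its output satisfies $\E\|\x_J-\w^*\|^2\le(r')^2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

Up to the factor $A$, one aggregation replaces the error $r^2$ by a weighted geometric mean of $r^2$ and $Z/\tau$. The latter is the order of the error of centralized training over $\tau$ slots.

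\subsection{Convergence Rate on an Arbitrary Schedule}\label{ssec:rate}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:cons}--\ref{as:noise}, for every schedule, all $\delta,\zeta$ and all $k\ge0$, {\tt TT-HFR} satisfies
\begin{equation}\label{eq:upper}
\E\big[F(\hat\w^{(t_k)})-F(\w^*)\big]\le\frac\beta2\,\E\|\hat\w^{(t_k)}-\w^*\|^2\le\min\Big\{\frac{\beta D^2}2,\frac{\nu}{Y_k}\Big\},\qquad \nu=\beta Z(58\kappa)^{M+2}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Here $\nu$ depends on neither the schedule nor the gradient diversity. An interval with $\tau_k\le Y_{k-1}$ advances the effective time by an amount proportional to $\tau_k$, which is the behavior seen in~\eqref{eq:lin}. A longer interval advances it only to about $Y_{k-1}^\theta\tau_k^{1-\theta}$. We show next that no algorithm avoids this loss.

\subsection{Optimality and the Gradient Diversity Threshold}\label{ssec:lower}
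Divide the clusters into two groups holding fractions $p$ and $1-p$ of the devices, with $0<p\le1/2$. The network is \emph{balanced} if $p=1/2$ is possible. We call $\mathcal P$ \emph{hard} if one of the following holds:
\[
\text{(H1)}\quad\delta>0;\qquad\qquad\text{(H2)}\quad\zeta>\mu\,\frac{1-p}{p}\ \text{ and }\ \kappa>\frac1p .
\]
Let $Y_k^{[m]}$ be the sequence~\eqref{eq:clock} with $m$ in place of $M$.

\begin{theorem}\label{thm:lower}
Suppose that (H1) holds and the schedule is arbitrary, or that (H2) holds and $\tau_1\le\tau_2\le\cdots$. There is $c_0>0$, depending only on $\kappa$, $\zeta/\mu$ and $p$, such that
\begin{equation}\label{eq:lower}
\mathcal R_K\ge\frac{c_0^m\,\mu\underline Z}{Y_K^{[m]}}\qquad\text{for all }K\ge1\text{ and }1\le m\le M .
\end{equation}
Here $\underline Z=\min\{\sigma^2/I,\alpha\delta^2\}/\mu^2$ under (H1), and $\underline Z=\sigma^2/(I\mu^2)$ under (H2). In particular, $\mathcal R_K=\Theta(1/Y_K)$, with constants independent of $K$ and of the schedule.
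\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The instances for (H1) have $\zeta=0$ and strongly convex local losses. Those for (H2) have $\delta=0$, so all cluster gradients vanish at $\w^*$. The following application of the usual SGD argument shows that the lower bound fails when $\delta=0$ and $\zeta<\mu$.

\begin{proposition}\label{prop:easy}
Let $\delta=0$ and $\mu'=\mu-\zeta>0$, and put $\alpha'=2\beta^2/\mu'^2$. On every schedule, {\tt TT-HF} with exact consensus in each slot and step size $\eta_t=2/(\mu'(t+\alpha'))$ satisfies
\[
\E\big[F(\hat\w^{(t_k)})-F(\w^*)\big]\le\frac{\beta\max\{\alpha'D^2,\,4\sigma^2/\mu'^2\}}{2(t_k+\alpha')}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:easy}.\end{proof}

Thus, on a balanced network with $\kappa>2$ and $\delta=0$, the rate changes exactly at $\zeta=\mu$. For example, after a single aggregation at time $T$,
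\[
\mathcal R_1=\mathcal O(1/T)\quad\text{if }\zeta<\mu,\qquad\qquad \mathcal R_1=\Theta\big(T^{-2/(M+2)}\big)\quad\text{if }\zeta>\mu .
\]
In terms of the ratio $\omega=\zeta/(2\beta)$ used in~\cite{lin}, the threshold is $\omega=1/(2\kappa)$.

\section{Control of the Aggregation Schedule}\label{sec:control}
\noindent We now use the effective time to choose the schedule, first for a guarantee at all times and then for a known horizon. Unless stated otherwise, implied constants may depend on $M$, the network and the parameters of $\mathcal P$, but not on $K$ or $T$.

\subsection{Schedules with Rate $\mathcal O(1/t)$ at All Times}
\begin{corollary}\label{cor:any}
Let $\mathcal P$ be hard. An infinite schedule satisfies $\sup_k(t_k+\alpha)\mathcal R_k<\infty$ if and only if
\begin{equation}\label{eq:ratio}
\sup_k\frac{\tau_k}{t_{k-1}+\alpha}<\infty .
\end{equation}
Under~\eqref{eq:ratio}, the latest global model of {\tt TT-HFR} has error $\mathcal O(1/(t+\alpha))$ at every time $t$, with a constant that also depends on this supremum.
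\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

The condition $\tau_k\le\tau$ of~\cite{lin} is thereby replaced by a necessary and sufficient one. The sparsest such schedules have $\Theta(\log t)$ aggregations up to time $t$, in every dimension.

\subsection{Schedules for a Known Horizon}
The control algorithm of~\cite{lin} takes the horizon $T$ as an input. With this knowledge, exponentially fewer aggregations suffice. Let $\mathcal R(K,T)$ be the least minimax error over schedules that finish by time $T$ and have at most $K$ aggregations.

\begin{corollary}\label{cor:K}
If $\mathcal P$ is hard, then $\mathcal R(K,T)=\Theta(T^{-1+\theta^K})$ uniformly in $K,T\ge1$. The upper bound is attained by {\tt TT-HFR} on the schedule
\begin{equation}\label{eq:double}
\tau_k=\lfloor2^{k-K-1}T\rfloor,\qquad k=1,\dots,K,
\end{equation}
with empty intervals omitted.
\end{corollary}
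\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

The constant in~\eqref{eq:upper} is exponential in $M$. A final phase, whose number of aggregations stays bounded as $T$ grows, removes this factor. Define
\[
K_1=\Big\lceil\frac{\ln(1+M^{-1}\ln T)}{\ln(1+2/M)}\Big\rceil,\qquad
K_2=\Big\lceil\sqrt\kappa\,\ln\Big(\frac{\beta\mu IZ}{\sigma^2}\min\{T,(250\kappa)^{M+2}\}\Big)\Big\rceil .
\]

\begin{theorem}\label{thm:count}
(a) Let $T\ge4K_2$. Under Assumptions~\ref{as:cons}--\ref{as:noise}, {\tt TT-HFR} followed by $K_2$ accelerated mini-batch steps uses at most $T$ slots and $K_1+K_2$ aggregations, and returns $\hat\w$ with
\begin{equation}\label{eq:nine}
\E\big[F(\hat\w)-F(\w^*)\big]\le\frac{9\sigma^2}{\mu IT}.
\end{equation}
(b) Let $\mathcal P$ be hard, fix $\nu_0\ge9\sigma^2/(\mu I)$, and let $K^*(T)$ be the least $K$ with $\mathcal R(K,T)\le\nu_0/T$. For fixed $M$, as $T\to\infty$,
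\[
K^*(T)=\frac{\ln\ln T}{\ln(1+2/M)}+\mathcal O(1).
\]
Moreover, $K^*(T)=\Theta\big(M\ln(1+M^{-1}\ln T)\big)$ for $T\ge T_0$, where $T_0$ and the implied constants do not depend on $M$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

The constant in~\cite[Theorem~2]{lin} is at least $2\kappa\sigma^2/\mu$, so~\eqref{eq:nine} improves it by a factor of order $\kappa I$. The order $\sigma^2/(\mu IT)$ is the statistical limit even for centralized training~\cite{ghadimi,woodworth}.

\begin{remark}[Uplink volume]\label{rem:volume}
{\tt TT-HFR} uploads a table rather than one model, but the total volume can be kept small as $T$ grows. Fix $M$ and $\epsilon>0$, and let $n\ge1$ be least with $q^{-n}\ge T^{\epsilon/M}$. Split each replay into consecutive replays of $n$ layers, with a possibly shorter last one. The slot bound for each layer in Proposition~\ref{prop:cost} does not increase, and the induction proving Theorem~\ref{thm:one} is unchanged. By~\eqref{eq:radii}, $\rho_l^2\ge\min\{D^2,Z/T\}\ge D^2/T$, so the splitting adds at most $M/(2\epsilon)$ aggregations. Each table then has $\mathcal O(T^\epsilon\log T)$ entries. Hence~\eqref{eq:nine} is reached with $\mathcal O(T^{2\epsilon})$ uploaded vectors per cluster, against $\Omega(T)$ for a fixed $\nu$ in~\eqref{eq:lin}.
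\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
\noindent We extended the convergence guarantee of~\cite{lin} to arbitrary schedules and arbitrary gradient diversity, and showed that the effective time~\eqref{eq:clock} gives the minimax rate. This determined the schedules that support the rate $1/t$, the least number of aggregations for a known horizon, and a threshold in $\zeta$.

The results have several limits. The upper bounds are for a modified local computation, and they use more uplink volume than mini-batch SGD. The gap between~\eqref{eq:upper} and~\eqref{eq:lower} is exponential in $M$. The saving over $\log T$ aggregations needs $M=o(\log T)$, which Theorem~\ref{thm:count} shows to be unavoidable. The lower bounds concern the oracle of Assumption~\ref{as:noise}, and do not cover methods that exploit finite datasets or reuse a sample at several points. We have not run experiments. For $\delta=0$, it remains to treat the boundary $\zeta=\mu$, the other parameters outside (H2) and Proposition~\ref{prop:easy}, and the exact rate on schedules whose intervals may shrink.

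\appendices
\section*{Preliminaries Used in the Proofs}
For a random vector, write $\|\x\|_{L^2}=(\E\|\x\|^2)^{1/2}$. Matrix norms are operator norms. Directly from~\eqref{eq:clock},
\begin{equation}\label{eq:facts}
Y_{k-1}\le Y_k\le Y_{k-1}+\tau_k\le t_k+\alpha,\qquad Y_k^{M/2+1}=Y_{k-1}^{M/2+1}+\tau_kY_{k-1}^{M/2}.
\end{equation}
The same relations hold for $Y_k^{[m]}$ with $m$ in place of $M$.

\section{Proofs of Proposition~\ref{prop:cost} and Theorem~\ref{thm:one}}\label{app:one}
\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Comparing volumes gives
\[
|\mathcal G_{j,v}|\le(1+2^{v+1}r/h_{j,v})^M\le(41\kappa r/r_j)^M,
\]
which bounds the number of entries. Since $2^vr_j\le2^{\bar v}r\le4D$,
\[
b_{j,v}\le\frac{400\sigma^2/(I\mu^2)+16D^2}{4^vr_j^2}\le\frac{400Z}{4^vr_j^2}.
\]
Summing over $v$ gives the slot bound for layer $j$. If $J\ge1$, then $r_{J-1}>r'$, so $\sum_{j<J}r_j^{-M-2}\le(r')^{-M-2}/(1-q)=2\kappa(r')^{-M-2}$. The total follows from $3200\kappa/3\le(41\kappa)^2$.
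\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $r'=r$, then $J=0$ and there is nothing to prove. Otherwise $(r')^{M+2}=(41\kappa)^{M+2}r^MZ/\tau$, and Proposition~\ref{prop:cost} bounds the number of slots by $\tau$.

We show by induction that $\|\x_j-\w^*\|_{L^2}\le r_j$. This holds for $j=0$. If it holds for $j$, then $\|\x_j-\hat\w\|_{L^2}\le2r$. Minimality of $v_j$ gives $2^{v_j}\le\max\{1,2\|\x_j-\hat\w\|/r\}$. Hence $\E\,4^{v_j}\le17$, and
\begin{equation}\label{eq:h}
\|h_{j,v_j}\|_{L^2}\le\frac{r_j}{4\kappa}.
\end{equation}
Maximality of the grid gives $\|\y_j-\x_j\|\le h_{j,v_j}$.

Write the selected entry as $\y_j-\nabla F(\y_j)/\beta-\mathbf e_j$. The index $(j,v_j,\y_j)$ is determined by the history before the first slot of layer $j$. Given that history, $\beta\mathbf e_j$ is an average of $Ib_{j,v_j}$ orthogonal noise vectors, each with second moment at most $\sigma^2$. The conditional second moment of $\mathbf e_j$ is therefore at most $h_{j,v_j}^2$.

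By Assumption~\ref{as:loss}, the map $\w\mapsto\w-\nabla F(\w)/\beta$ is $(1-1/\kappa)$-Lipschitz and fixes $\w^*$. The projection does not increase the distance to $\w^*$. Using~\eqref{eq:h} twice,
\[
\|\x_{j+1}-\w^*\|_{L^2}\le\Big(1-\frac1\kappa\Big)r_j+\|\y_j-\x_j\|_{L^2}+\|\mathbf e_j\|_{L^2}\le\Big(1-\frac1{2\kappa}\Big)r_j=r_{j+1}.
\]
Finally, $r_J\le r'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Put $y_l=Y_{k_l}$. If $k\ge k_{l-1}$ and block $l$ has not ended by time $t_k$, then $t_k-t_{k_{l-1}}<y_{l-1}$. By~\eqref{eq:facts},
\begin{equation}\label{eq:inside}
Y_k\le2y_{l-1}.
\end{equation}
At the end of block $l$ we have $Y_{k_l-1}+\tau_{k_l}\le y_{l-1}+\Delta_l\le2\Delta_l$. Together with~\eqref{eq:inside}, this gives $y_l\le2y_{l-1}^\theta\Delta_l^{1-\theta}$.

Let $C=(2A)^{M/2+1}\le(58\kappa)^{M+2}$, so that $2AC^\theta=C$. We claim that $\rho_l^2\le CZ/y_l$. For $l=0$ we have $\rho_0^2=Z/y_0$. For the inductive step,
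\[
\rho_l^2\le\frac{AC^\theta Z}{y_{l-1}^\theta\Delta_l^{1-\theta}}\le\frac{2AC^\theta Z}{y_l}=\frac{CZ}{y_l}.
\]
By Theorem~\ref{thm:one}, each replay fits in its block, and the model after block $l$ has mean squared error at most $\rho_l^2\le D^2$. With~\eqref{eq:inside}, we get $\E\|\hat\w^{(t_k)}-\w^*\|^2\le\min\{D^2,2CZ/Y_k\}$ for every $k$. Smoothness of $F$ gives the first inequality in~\eqref{eq:upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
The proof has four parts. Part~I hides the minimizer in a random sequence of nested balls, and Part~II builds losses on these balls. Part~III fits the radii to the schedule. Part~IV shows that no admissible algorithm locates the minimizer inside the last ball.

We work in $\mathbb R^m$. If $m<M$, we add $\mu/2$ times the squared norm of the remaining coordinates to every loss, put no noise on them, and consider only the first $m$ coordinates of queries and outputs. The two groups $g\in\{1,2\}$ have weights $p_1=p$ and $p_2=1-p$. All devices in group $g$ have the same loss $f_g$, so $F=p_1f_1+p_2f_2$. The noise vectors are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I/m)$.

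\textbf{(Part I) Nested balls.}
Let $\varepsilon\in(0,1/24]$ be a constant, to be fixed in Part~II, and put $\lambda=\mu/(1-12\varepsilon)\le2\mu$. Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $a\in(0,1/4]$, let
\[
\chi(\x)=\phi\big(\ln\|\x\|/\ln(2a)\big),\qquad\chi(\mathbf 0)=1.
\]
Then $\chi=1$ for $\|\x\|\le2a$, and $\chi=0$ for $\|\x\|\ge1$. The gradient and Hessian of $\ln\|\x\|$ have norms $1/\|\x\|$ and $1/\|\x\|^2$. We can therefore choose $a$, depending only on $\varepsilon$, such that
\begin{equation}\label{eq:cut}
\|\x\|\,\|\nabla\chi(\x)\|\le\varepsilon,\qquad\|\x\|^2\,\|\nabla^2\chi(\x)\|\le\varepsilon .
\end{equation}

Take radii $L_0,\dots,L_n$ with $L_{l+1}\le aL_l/2$. For $0\le l\le n$, let $\uu_l^1$ and $\uu_l^2$ be uniform on the ball of radius $aL_l$ about the origin, all independent. We call them the \emph{shifts of level $l$}. Define
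\[
\x_0=\mathbf 0,\qquad\x_{l+1}=\x_l+p_1\uu_l^1+p_2\uu_l^2,\qquad B_l=\{\x:\|\x-\x_l\|\le L_l\},\qquad\chi_l(\x)=\chi\Big(\frac{\x-\x_l}{L_l}\Big).
\]
Also set $\chi_{-1}=1$ and $\chi_{n+1}=0$. The ball $B_{l+1}$ lies in the open ball of radius $2aL_l$ about $\x_l$, on which $\chi_l=1$. It follows that $\chi_l\ge\chi_{l+1}$ and that the annuli
\[
\mathcal A_l=\{\x:2aL_l<\|\x-\x_l\|<L_l\},\qquad 0\le l\le n,
\]
are disjoint. The derivatives of $\chi_l$ vanish outside $\mathcal A_l$. Moreover, $\chi_0=\dots=\chi_n=1$ near $\x_{n+1}$, and $\|\x_{n+1}\|\le L_0$.

\textbf{(Part II) The losses.}
In both cases we write $f_g=\sum_{l=-1}^nf_{g,l}$.

\emph{Case (H1).} Let
\[
f_{g,-1}(\x)=\frac\lambda2\|\x\|^2,\qquad f_{g,l}(\x)=-\lambda\chi_l(\x)\langle\uu_l^g,\x-\x_l\rangle\quad(0\le l\le n).
\]
For $l\ge0$, \eqref{eq:cut} gives $\|\nabla f_{g,l}\|\le(1+\varepsilon)\lambda aL_l\le\lambda L_l$. The Hessian of $f_{g,l}$ vanishes outside $\mathcal A_l$. On $\mathcal A_l$ its norm is at most $3\varepsilon\lambda\|\uu_l^g\|/\|\x-\x_l\|\le2\varepsilon\lambda$. Since the annuli are disjoint, $\|\nabla^2f_g-\lambda\mathbf I\|\le2\varepsilon\lambda$.

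Fix $\varepsilon$ so small that $(1+2\varepsilon)\lambda\le\beta$. Then each $f_g$ is $\mu$-strongly convex and $\beta$-smooth. Near $\x_{n+1}$ we have $\nabla F(\x)=\lambda(\x-\x_{n+1})$, so $\w^*=\x_{n+1}$. Also $\|\nabla f_g(\x)-\lambda\x\|\le2\lambda L_0$, and hence $\|\nabla f_g-\nabla F\|\le8\mu L_0$. The instance belongs to $\mathcal P$ if $L_0\le D$ and $8\mu L_0\le\delta$.

\emph{Case (H2).} For $-1\le l\le n$, let $\psi_l=\chi_l-\chi_{l+1}$ and $d_l(\x)=\|\x-\x_{l+1}\|$. The $\psi_l$ are nonnegative and sum to one. Let
\[
f_{g,l}=\frac{\lambda}{2p_g}\,\psi_l\,d_l^2\quad\text{if }l\equiv g\ (\mathrm{mod}\ 2),\qquad f_{g,l}=0\quad\text{otherwise}.
\]
On $\mathcal A_l$ we have $d_l(\x)\le2\|\x-\x_l\|$. So~\eqref{eq:cut} gives $d_l\|\nabla\psi_l\|\le2\varepsilon$ and $d_l^2\|\nabla^2\psi_l\|\le4\varepsilon$ everywhere. Therefore
\[
\|\nabla^2(\psi_ld_l^2/2)-\psi_l\mathbf I\|\le6\varepsilon,
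\]
and the left side vanishes wherever the derivatives of $\psi_l$ do. A point lies in at most one annulus $\mathcal A_l$, where only $\psi_{l-1}$ and $\psi_l$ vary. These two belong to different groups. With $\Psi_g=\sum_{l\equiv g}\psi_l\in[0,1]$, we obtain
\[
\Big\|\nabla^2f_g-\frac{\lambda\Psi_g}{p_g}\mathbf I\Big\|\le\frac{6\varepsilon\lambda}{p_g},\qquad\|\nabla^2F-\lambda\mathbf I\|\le12\varepsilon\lambda .
\]
Thus $F$ is $\mu$-strongly convex. Since $|\Psi_g/p_g-1|\le(1-p)/p$ and $p\le1/2$,
\[
\|\nabla^2f_g\|\le\frac{(1+6\varepsilon)\lambda}{p},\qquad\|\nabla^2(f_g-F)\|\le\frac{(1-p+12\varepsilon)\lambda}{p}.
\]
By (H2), we can fix $\varepsilon$ so small that these bounds are at most $\beta$ and $\zeta$, respectively.

Near $\x_{n+1}$ we have $\psi_n=1$ and all other $\psi_l=0$, so $\nabla f_1(\x_{n+1})=\nabla f_2(\x_{n+1})=\mathbf 0$. Hence $\w^*=\x_{n+1}$. Integrating the last Hessian bound from $\w^*$ gives gradient diversity $(0,\zeta)$. The instance belongs to $\mathcal P$ if $L_0\le D$. For $l\ge0$ we have $d_l\le2L_l$ on $B_l$, so $\|\nabla f_{g,l}\|\le2(1+\varepsilon)\lambda L_l/p\le3\lambda L_l/p$.

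\emph{Common properties.} In both cases $f_{g,-1}$ is deterministic, and $f_{g,l}$ depends only on shifts of levels at most $l$. For $0\le l\le n$,
\begin{equation}\label{eq:rest}
\Big\|\sum_{j=l}^n\nabla f_{g,j}(\x)\Big\|\le\frac{12\mu L_l}{p}\,\mathbf 1\{\x\in B_l\}.
\end{equation}

\textbf{(Part III) Fitting the radii to the schedule.}
Write $Y_k$ for $Y_k^{[m]}$. Put $G=(4/(pa))^2$ and $H=G^{m/2+1}$. In this proof, let $k_0=0$ and let $k_l$ be the first $k\le K$ with $Y_k\ge GY_{k_{l-1}}$. Let $n\ge0$ be the last index so defined, and put $k_{n+1}=K+1$ and $y_l=Y_{k_l}$ for $l\le n$.

\emph{Stage} $l$ consists of a \emph{head}, which is interval $k_l$, and a \emph{tail}, which is made of the intervals $k$ with $k_l<k<k_{l+1}$. Stage $0$ has no head. By the identity in~\eqref{eq:facts},
\begin{equation}\label{eq:lengths}
\tau_{k_l}\le y_l\Big(\frac{y_l}{y_{l-1}}\Big)^{m/2},\qquad\sum_{k_l<k<k_{l+1}}\tau_k\le\frac{(Gy_l)^{m/2+1}}{y_l^{m/2}}=Hy_l .
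\end{equation}
Choose
\[
L_l^2=\frac{4^{l-n}\xi}{y_l},\qquad\xi=\frac{p^2\underline Z}{4096\,mH}.
\]
Then $L_l/L_{l-1}=2\sqrt{y_{l-1}/y_l}\le a/2$, as Part~I requires. Also $L_0^2\le\underline Z/(64\alpha)$. This gives $L_0\le D$ and, under (H1), $8\mu L_0\le\delta$. So every realization of the instance lies in $\mathcal P$.

For $1\le l\le n$, put $\pi_l=(L_l/(paL_{l-1}))^m$. By~\eqref{eq:lengths},
\begin{equation}\label{eq:head}
\tau_{k_l}\pi_lL_l^2\le\Big(\frac2{pa}\Big)^my_lL_l^2\le4^{l-n}H\xi .
\end{equation}

\textbf{(Part IV) Comparison with a truncated experiment.}
Fix an admissible algorithm. Let $\mathbb P$ be the joint law of the shifts, the seed and all answers up to time $t_K$. Let $\mathbb Q$ be the corresponding law when, in each stage $l$, group $g$ is answered with noisy gradients of $\sum_{j<l}f_{g,j}$ instead of $f_g$. The chain rule for relative entropy gives
\begin{equation}\label{eq:KL}
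\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac m{2\sigma^2}\,\E_{\mathbb Q}\sum_{\text{queries }\z}\Big\|\sum_{j=l}^n\nabla f_{g,j}(\z)\Big\|^2,
\end{equation}
where $l$ and $g$ are the stage and the group of the query. We bound the contribution of one device in stage $l$ to the expectation, in units of $(12\mu/p)^2$.

\emph{The tail.} By~\eqref{eq:rest} and~\eqref{eq:lengths}, it contributes at most $Hy_lL_l^2=4^{l-n}H\xi$.

\emph{The head, under (H1), or under (H2) with $g\equiv l$.} Under $\mathbb Q$, all answers before stage $l$ involve only shifts of levels at most $l-2$. During the head, the device receives new information only from its own cluster. That information does not involve $\uu_{l-1}^{3-g}$, because $f_{g,l-1}$ does not involve it under (H1) and vanishes under (H2).

Condition on the seed, the noise and all shifts other than $\uu_{l-1}^{3-g}$. The device's queries in the head are then fixed, while $\x_l$ is uniform on a ball of radius at least $paL_{l-1}$. Each query lies in $B_l$ with probability at most $\pi_l$. By~\eqref{eq:rest} and~\eqref{eq:head}, the head contributes at most $4^{l-n}H\xi$.

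\emph{The head, under (H2) with $g\not\equiv l$.} Now $f_{g,l}=0$, so the sum in~\eqref{eq:KL} starts at $j=l+1$. It is zero if $l=n$. Otherwise, the queries do not involve the shifts of level $l$, so each lies in $B_{l+1}$ with probability at most $\pi_{l+1}$. The intervals are nondecreasing, so by~\eqref{eq:head} the head contributes at most
\[
\tau_{k_l}\pi_{l+1}L_{l+1}^2\le\tau_{k_{l+1}}\pi_{l+1}L_{l+1}^2\le4^{l+1-n}H\xi .
\]

Summing over the stages, each device contributes at most $5\cdot\frac43H\xi\le7H\xi$. Since $\underline Z\le\sigma^2/(I\mu^2)$,
\[
\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac m{2\sigma^2}\cdot\frac{144\mu^2}{p^2}\cdot7IH\xi\le\frac{504}{4096}<\frac18 .
\]
By Pinsker's inequality, $\mathbb P$ and $\mathbb Q$ are within $1/4$ in total variation.

Under $\mathbb Q$, the output $\hat\w^{(t_K)}$ does not involve the shifts of level $n$. Conditioning as before, the event $\|\hat\w^{(t_K)}-\x_{n+1}\|\le paL_n/2$ has $\mathbb Q$-probability at most $2^{-m}\le1/2$. Its complement thus has $\mathbb P$-probability at least $1/4$. By strong convexity and $y_n\le Y_K$,
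\[
\E_{\mathbb P}\big[F(\hat\w^{(t_K)})-F(\w^*)\big]\ge\frac{\mu p^2a^2L_n^2}{32}\ge\frac{p^4a^2}{2^{17}\,m\,G^{m/2+1}}\cdot\frac{\mu\underline Z}{Y_K}.
\]
The first factor is at least $c_0^m$ for some $c_0>0$ depending only on $p$ and $a$. The supremum over $\mathcal P$ is at least this average, which proves~\eqref{eq:lower}. The last claim follows from the case $m=M$ and Theorem~\ref{thm:upper}.
\end{proof}

\section{Proof of Proposition~\ref{prop:easy}}\label{app:easy}
\begin{proof}
Definition~\ref{def:div} with $\delta=0$ gives $\nabla\hat F_c(\w^*)=\mathbf 0$. With Assumption~\ref{as:loss}, it also gives
\[
\langle\nabla\hat F_c(\w),\w-\w^*\rangle\ge\mu'\|\w-\w^*\|^2,\qquad\|\nabla\hat F_c(\w)\|\le\beta\|\w-\w^*\| .
\]
Under exact consensus, the devices of cluster $c$ share a model $\w_c^{(t)}$ that follows SGD on $\hat F_c$. Let $e_t=\max_c\E\|\w_c^{(t)}-\w^*\|^2$. By convexity of the squared norm, a global aggregation does not increase $e_t$. Since $\eta_t\le\mu'/\beta^2$,
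\[
e_{t+1}\le(1-2\mu'\eta_t+\beta^2\eta_t^2)e_t+\eta_t^2\sigma^2\le(1-\mu'\eta_t)e_t+\eta_t^2\sigma^2 .
\]
Let $B=\max\{\alpha'D^2,4\sigma^2/\mu'^2\}$ and $u=t+\alpha'\ge2$. We have $e_0\le B/\alpha'$. If $e_t\le B/u$, then $e_{t+1}\le B(u-1)/u^2\le B/(u+1)$. Smoothness of $F$ completes the proof.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:any} and~\ref{cor:K}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:any}]
Put $u_k=t_k+\alpha$ and $d=M/2+1$. Suppose $u_k\le\Lambda u_{k-1}$ for all $k$, and let $c_1=1/(d\Lambda^{d-1})\le1$. We have $Y_0\ge c_1u_0$. If $Y_{k-1}\ge c_1u_{k-1}$, then~\eqref{eq:facts} and the mean value theorem give
\[
Y_k^d\ge c_1^d\big(u_{k-1}^d+d\tau_k(\Lambda u_{k-1})^{d-1}\big)\ge c_1^du_k^d .
\]
So $Y_k\ge c_1u_k\ge c_1(t+\alpha)/\Lambda$ for $t_k\le t<t_{k+1}$, and Theorem~\ref{thm:upper} gives sufficiency.

For necessity, fix $k$ and add an aggregation at every time before $t_{k-1}$. This cannot increase the minimax error at time $t_k$. The new schedule has nondecreasing intervals up to $t_k$. By~\eqref{eq:facts}, its effective time at $t_k$ is at most $u_{k-1}^\theta u_k^{1-\theta}$. Theorem~\ref{thm:lower} yields $u_k\mathcal R_k\ge c_0^M\mu\underline Z\,(u_k/u_{k-1})^\theta$, which is unbounded if~\eqref{eq:ratio} fails.
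\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
The schedule~\eqref{eq:double} has total length at most $T$, and an empty interval leaves~\eqref{eq:clock} unchanged. Since $Y_{k-1}\ge1$, we have $Y_{k-1}+\tau_k\ge2^{k-K-1}T$. Using $\sum_{j\ge0}(j+1)(1-\theta)\theta^j=M/2+1$, we get, for any real $T>0$,
\begin{equation}\label{eq:YK}
Y_K\ge\prod_{j=0}^{K-1}\big(2^{-j-1}T\big)^{(1-\theta)\theta^j}\ge2^{-M/2-1}\,T^{1-\theta^K}.
\end{equation}
Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, fix $m\le M$ and put $\theta_m=m/(m+2)$ and $S=T+\alpha$. An algorithm with at most $K$ aggregations in $T$ slots can be run on either of two schedules with constant intervals. The first has $T$ intervals of length one, and its effective time is at most $S$. The second has $K$ intervals of length $T$, whose extra slots are ignored. For the second schedule we claim that
\[
\min\{Y_k^{[m]},S\}\le U_k,\qquad\text{where }U_k=\alpha^{\theta_m^k}(2S)^{1-\theta_m^k}.
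\]
This holds for $k=0$, and $U_k$ increases with $k$. Assume it for $k-1$. If $Y_{k-1}^{[m]}\ge S$, then $S\le U_{k-1}\le U_k$. Otherwise $Y_k^{[m]}\le U_{k-1}^{\theta_m}(2S)^{1-\theta_m}=U_k$. This proves the claim.

Since $2S\le4\alpha T$, we have $U_K\le4\alpha T^{1-\theta_m^K}$. Applying Theorem~\ref{thm:lower} to both schedules gives
\begin{equation}\label{eq:RKT}
\mathcal R(K,T)\ge\frac{c_0^m\mu\underline Z}{4\alpha}\,T^{-1+\theta_m^K}.
\end{equation}
Take $m=M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}
\begin{proof}
\textbf{(Part I) The upper bound.}
Run {\tt TT-HFR} on the schedule~\eqref{eq:double} with $(K_1,T/4)$ in place of $(K,T)$, and call its output $\x_0$. The choice of $K_1$ gives $T^{\theta^{K_1}}\le e^M$. By~\eqref{eq:upper}, \eqref{eq:YK} and $8e^M\le3^{M+2}$,
\begin{equation}\label{eq:warm}
\E\|\x_0-\w^*\|^2\le\min\Big\{D^2,\frac{8e^M(83\kappa)^{M+2}Z}{T}\Big\}\le\frac ZT\min\{T,(250\kappa)^{M+2}\}.
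\end{equation}

Put $\gamma=1/\sqrt\kappa$ and start from $\x=\z=\x_0$. An accelerated step with batch size $b$ is
\[
\y=\frac{\x+\gamma\z}{1+\gamma},\qquad\x^+=\y-\frac{\mathbf g}\beta,\qquad\z^+=(1-\gamma)\z+\gamma\y-\frac\gamma\mu\mathbf g,
\]
where $\mathbf g$ averages $b$ stochastic gradients at $\y$ from every device. It takes $b$ slots and one aggregation. We recall the standard analysis~\cite{kulunchakov}, which uses $\Phi=F(\x)-F(\w^*)+\frac\mu2\|\z-\w^*\|^2$.

Let $\mathbf d=(1-\gamma)\z+\gamma\y-\w^*$ and $s^2=\sigma^2/(Ib)$. Conditionally on the past, smoothness and $\gamma^2/\mu=1/\beta$ give
\begin{align*}
\E F(\x^+)&\le F(\y)-\frac{\|\nabla F(\y)\|^2-s^2}{2\beta},\\
\frac\mu2\E\|\z^+-\w^*\|^2&\le\frac\mu2\|\mathbf d\|^2-\gamma\langle\nabla F(\y),\mathbf d\rangle+\frac{\|\nabla F(\y)\|^2+s^2}{2\beta}.
\end{align*}
We have $\|\mathbf d\|^2\le(1-\gamma)\|\z-\w^*\|^2+\gamma\|\y-\w^*\|^2$. We also have $\gamma\mathbf d=\gamma(\y-\w^*)+(1-\gamma)(\y-\x)$, so strong convexity gives
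\[
-\gamma\langle\nabla F(\y),\mathbf d\rangle\le\gamma F(\w^*)+(1-\gamma)F(\x)-F(\y)-\frac{\gamma\mu}2\|\y-\w^*\|^2 .
\]
Combining these inequalities yields $\E\Phi^+\le(1-\gamma)\Phi+\sigma^2/(\beta Ib)$.

Take $K_2$ steps with $b_j=\lceil\frac{\gamma T}4(1-\frac\gamma2)^{K_2-j}\rceil$ for $j=1,\dots,K_2$. They use at most $T/2+K_2\le3T/4$ slots. Initially $\Phi\le\beta\|\x_0-\w^*\|^2$. By~\eqref{eq:warm} and the choice of $K_2$, the initial value contributes at most $\sigma^2/(\mu IT)$ to the final $\E\Phi$. Since $1-\gamma\le(1-\gamma/2)^2$, the noise contributes at most
\[
\frac{4\sigma^2}{\gamma\beta IT}\sum_{j\ge0}\Big(1-\frac\gamma2\Big)^j=\frac{8\sigma^2}{\mu IT}.
\]
The final $\x$ satisfies~\eqref{eq:nine}, which proves (a).

\textbf{(Part II) The number of aggregations.}
Put $x=M^{-1}\ln T$. The condition $T\ge4K_2$ holds for all $T$ above a threshold independent of $M$, and then $K^*\le K_1+K_2$. For fixed $M$, $K_2$ is bounded and $K_1=\ln\ln T/\ln(1+2/M)+\mathcal O(1)$. With constants independent of $M$,
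\[
K_1\le1+\frac{M+2}2\ln(1+x),\qquad K_2=\mathcal O(1+\min\{\ln T,M\}),\qquad\min\{\ln T,M\}\le\frac{M\ln(1+x)}{\ln2}.
\]
This proves both upper bounds in (b).

Conversely, by~\eqref{eq:RKT} there is $B\ge1$, independent of $m$, $M$ and $T$, such that $\theta_m^{K^*}\ln T\le Bm$ for all $m\le M$. Equivalently,
\begin{equation}\label{eq:Kstar}
K^*\ge\frac{\ln\big(\ln T/(Bm)\big)}{\ln(1+2/m)} .
\end{equation}
The case $m=M$ gives the claim for fixed $M$.

For the uniform claim, assume $\ln T\ge4B^2$ and use $\ln(1+2/m)\le2/m$. If $x\ge4B^2$, then $x/B\ge\sqrt{1+x}$, and~\eqref{eq:Kstar} with $m=M$ gives $K^*\ge\frac M4\ln(1+x)$. Otherwise take $m=\lfloor\ln T/(4B^2)\rfloor$, which lies between $1$ and $M$. Then $\ln T/(Bm)\ge4$, and
\[
K^*\ge\frac m2\ge\frac{\ln T}{16B^2}\ge\frac{M\ln(1+x)}{16B^2}.
\]
This proves (b).
\end{proof}

\end{document}
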